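# Proportionally Fair Clustering Below $1+\sqrt2$ in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A choice of $k$ centers for $n$ agents is $\rho$-proportional if no $n/k$ agents can all get more than $\rho$ times closer to a center by moving to one feasible site. Chen, Fain, Lyu, and Munagala showed that their Greedy Capture algorithm achieves $\rho=1+\sqrt2$ and asked for the best possible factor. In Euclidean space, better factors are known when centers may be placed anywhere or at the agents themselves, but not for an arbitrary set of feasible sites. We give a deterministic polynomial time algorithm for this case that achieves $1+\sqrt2-\epsilon$. The constant $\epsilon>0$ is small, but it is independent of the dimension, the number of centers, and the set of sites. We also show that no factor below 2 can be guaranteed, even in the plane.

## 1 Introduction

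When the points being clustered are people, a large and cohesive group can reasonably ask for a center near it. Chen, Fain, Lyu, and Munagala [3] formalized this demand as proportionality. They showed that a $(1+\sqrt2)$-proportional clustering exists in every metric space, that factors below 2 are sometimes impossible, and left the gap open.

Later improvements to the upper bound rely on the freedom to put centers at convenient locations. The factor drops to 2 if every point of a Euclidean space is feasible [11], and more generally if the location of every agent is feasible [6]. Often there is no such freedom: a city can build only on the lots it owns. For an arbitrary set of feasible sites, $1+\sqrt2$ has remained the best known factor, even when the distances are Euclidean. We show that in Euclidean space this factor is not optimal.

To see the difficulty, picture agents spread along a road. Greedy Capture opens a center for the tightest group of $n/k$ agents and removes them. The next group down the road overlaps the first, and may have a site that all of its members much prefer. We cannot simply open that site too, since some of these agents have already paid for a center. Opening it instead of the first site passes the problem to a third group, and the chain can be arbitrarily long.

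Our algorithm opens the first center and postpones the complaint of the second group. It does so only after checking that a third group, all of whose members are still available, can later answer that complaint. The main task is to show that postponed complaints never lead to a deadlock.

### 1.1 Preliminaries and Definition of Proportionality

There is a set $\mathcal N$ of $n$ agents and a set $\mathcal M$ of $m\ge k$ feasible centers. Both are located in a Euclidean space of any dimension, with distance $d(\cdot,\cdot)$. Several agents may share a location, and we assume nothing about $\mathcal M\cap\mathcal N$. For $X\subseteq\mathcal M$, let $D_i(X)=\min_{x\in X}d(i,x)$, with $D_i(\emptyset)=\infty$.

Fix an integer quota $q$ with $n/(k+1)<q\le n$. The choice $q=\lceil n/k\rceil$ gives the definition in [3]. The smallest allowed value, called the Droop quota, gives a stronger guarantee [9].

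**Definition 1.** A **cluster** is a pair $P=(S_P,y_P)$ with $S_P\subseteq\mathcal N$, $|S_P|\ge q$, and $y_P\in\mathcal M$. Its **radius** is $r_P=\max_{i\in S_P}d(i,y_P)$. The cluster **blocks** $X$ if
$$\rho\cdot d(i,y_P)<D_i(X)\qquad\text{for all } i\in S_P .$$
A set $X\subseteq\mathcal M$ with $|X|\le k$ is **$\rho$-proportional** if no cluster blocks it.

Adding centers preserves proportionality, so a solution with fewer than $k$ centers can be padded. Euclidean distances do not help Greedy Capture itself, because the tight instance of [3] lies on a line.

**Example 1.** Place agents at $-1$, $1$, and $1+\sqrt2$, and feasible centers at $0$ and $\sqrt2$. Take two distant copies, with $k=3$ and $q=2$. Every center reaches two agents at radius 1. If Greedy Capture breaks the tie in favor of $0$, the agents at $1$ and $1+\sqrt2$ both gain a factor of $1+\sqrt2$ by moving to $\sqrt2$.

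### 1.2 Results and Outline

In Section 2 we first show that factors below 2 are impossible in the plane (Claim 1). We then present Algorithm 2, which computes a $(1+\sqrt2-\epsilon)$-proportional solution for an absolute constant $\epsilon>0$ (Theorem 1). The guarantee needs neither extra centers nor enlarged coalitions. In Section 3 we prove the geometric lemma on which the theorem rests.

The result has two limits. We do not compute $\epsilon$, and the value supplied by the proof is very small. We also do not improve the upper bound for general metric spaces.

### 1.3 Related Work

**Proportional Clustering.** Micha and Shah [11] proved that Greedy Capture is 2-proportional when $\mathcal M$ is the entire Euclidean space. We borrow their observation that a blocking coalition lies in an Apollonius ball. Cookson, Deltl, and Oh raised the lower bound for general metrics to 2.1508 [5]. They also used Scarf's theorem to show that 2 is the exact answer when $\mathcal N\subseteq\mathcal M$, and identified the case of arbitrary $\mathcal M$ as the largest remaining open problem [6]. Variants of the definition are studied in [2, 8, 10].

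**Spatial Voting.** For $k=1$ and the Droop quota, proportional clustering is the $\beta$-plurality problem [1, 7], as Kellerhals and Peters observed [9]. The Euclidean constructions in that literature choose a single point, which may lie anywhere.

**Algorithms with Restricted Centers.** Nagarajan, Schieber, and Shachnai [12] used Euclidean geometry to beat the metric factor of 3 for the $k$-supplier problem. Our result is similar in spirit, although the methods differ. The idea of answering a complaint from two steps away is reminiscent of the theorem of Chvátal and Lovász [4] that every digraph has an independent set reachable from each vertex in at most two steps.

## 2 Existence and Computation of Proportional Solutions

We start by showing that the lower bound of 2 from [3] can be realized with Euclidean distances.

**Claim 1.** For every $\rho<2$, there is an instance in the plane, with $q=n/k$, that has no $\rho$-proportional solution.

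*Proof.* Take a regular $(2s+1)$-gon with side length 3, and put an agent $a_t$ at each vertex. On the side $a_ta_{t+1}$, put a feasible center $x_t$ at distance 1 from $a_t$. The instance consists of two distant copies, with $k=2s+1$ and $q=2$.

One copy receives at most $s$ centers. In that copy, two consecutive centers $x_t$ and $x_{t+1}$ are both closed. Measured along the polygon, every other center is at distance at least 2 from $a_t$ and at least 4 from $a_{t+1}$. As $s\to\infty$, the corresponding Euclidean distances are at least $2-o(1)$ and $4-o(1)$. The two agents are at distances 1 and 2 from $x_t$, so they block the solution when $s$ is large. ∎

### 2.1 Computing a $(1+\sqrt2-\epsilon)$-Approximate Proportional Clustering

From now on $\rho=1+\sqrt2-\epsilon$ with $0<\epsilon<1/10$. Define
$$\kappa=\frac{\rho+1}{\rho(\rho-1)},\qquad \mu=\frac1{\rho-1/\rho-\kappa},\qquad C=\kappa^7\mu^2 .$$
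These three numbers are at least 1. They equal 1 at $\epsilon=0$, and so each is $1+O(\epsilon)$.

A **state** is a family of *open* clusters with pairwise disjoint sets of agents. We write $X$ for the set of their centers and call their agents *captured*. A cluster is **free** if it contains no captured agent, and **damaged** otherwise.

A cluster $Q$ is a **child** of $P$ if $S_P\cap S_Q\ne\emptyset$ and $Q$ blocks $\{y_P\}$. In particular, every damaged cluster that blocks $X$ is a child of an open cluster. Damaged blocking clusters are the postponed complaints, and the next definition says which of them we tolerate.

**Definition 2.** A **backup** for a cluster $E$ is a pair of clusters $(F,H)$ such that $F$ is a free child of $E$, $H$ is a child of $F$, and
$$d(y_E,y_F)\le(1+1/\rho)\,C\,r_H. \tag{1}$$
A state is **good** if every damaged cluster that blocks $X$ has a backup.

Condition (1) ensures that $H$ is not much smaller than $F$. The requirement that $F$ be free is the only part of a backup that depends on the state.

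A **move** opens one free cluster, or two disjoint free clusters. It is **safe** if the resulting state is good. If a move from a good state is not safe, then afterwards some damaged blocking cluster $E$ has no backup. This cluster was also blocking before the move, and there are two possibilities.

- $E$ was free before the move. Then it is a child of a cluster in the move, and we say that the move **strands** $E$.
- $E$ was damaged before the move. Then it had a backup, and for each such backup $(F,H)$, the move captures an agent of $F$. We say that the move **cuts** $E$.

Algorithm 1 tests a free cluster. If opening it would strand a child, the algorithm tests that child instead. It never changes the state.

---

**Algorithm 1: Probe$(P_0)$**

For $t=0,1,2$:

1. If opening $P_t$ alone is safe, return the safe cluster $P_t$.
2. Find a cluster $E$ that would be stranded or cut by opening $P_t$ alone.
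3. If $E$ would be cut, return $(t,E,F,H)$, where $(F,H)$ is a backup for $E$ in the current state.
4. Otherwise set $P_{t+1}\gets E$.

---

**Algorithm 2: Capture with Backups**

Begin with no open clusters. While a free cluster exists, perform the following iteration.

1. Let $U$ be a free cluster of minimum radius.
2. Run Probe$(U)$. If it returns a safe cluster, open it and end the iteration. Otherwise let $E,F,H$ be the clusters it returns.
3. Run Probe$(F)$. If it returns a safe cluster, open it and end the iteration. Otherwise let $(t,E',F',H')$ be its output.
4. If $t=0$, open $H'$. If $t=1$, open $F$ and $F'$. If $t=2$, open $F$ and $H'$.

Return $X$.

---

**Theorem 1.** There is an absolute constant $\epsilon>0$ such that, for every Euclidean instance and every quota $q>n/(k+1)$, Algorithm 2 returns a $(1+\sqrt2-\epsilon)$-proportional solution. Given the distances, it runs in $O(km^3n)$ time.

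The theorem follows from a statement about one iteration.

**Lemma 1** (Proved in Section 3)**.** Let $\epsilon$ be a sufficiently small absolute constant. Suppose that the state is good, that the minimum radius of a free cluster is $r$, and that every open cluster has radius at most $Cr$. Then the next iteration is well defined, and it makes a safe move whose clusters have radius at most $Cr$.

*Proof of Theorem 1.* The initial state is good because no cluster is damaged. The minimum radius of a free cluster never decreases, so by induction Lemma 1 applies to every iteration. Open clusters are disjoint and have at least $q>n/(k+1)$ agents each. Hence at most $k$ are opened.

At termination there is no free cluster. A cluster blocking $X$ would therefore be damaged and have no backup, which is impossible in a good state. Thus $X$ is $\rho$-proportional. The running time is established in Section 2.2. ∎

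### 2.2 Efficient Auditing of a State

Although there are exponentially many clusters, we can decide efficiently whether a state is good. For $y,y',y''\in\mathcal M$, define
$$S'=\{i\text{ uncaptured}:\rho\, d(i,y')<d(i,y)\},\qquad S''=\{i\in\mathcal N:\rho\, d(i,y'')<d(i,y')\}.$$
Call the triple *valid* if $S'$ and $S''$ intersect, both have at least $q$ agents, and
$$d(y,y')\le(1+1/\rho)\,C\max_{i\in S''}d(i,y'').$$
Let $Z(y)$ be the union of the sets $S'$ over all valid triples that begin with $y$.

A cluster $(S,y)$ has a backup if and only if $S$ meets $Z(y)$. Indeed, if $S$ meets the set $S'$ of a valid triple, then $((S',y'),(S'',y''))$ is a backup. Conversely, the two clusters of a backup with centers $y',y''$ have their agents in $S'$ and $S''$, which makes that triple valid.

It follows that the state fails to be good exactly when, for some $y$, the set
$$\{i:\rho\, d(i,y)<D_i(X)\}\setminus Z(y)$$
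has at least $q$ agents and includes a captured agent. In that case the set, with center $y$, is a violating cluster.

This test takes $O(m^3n)$ time and also finds backups. An iteration runs it a constant number of times, and finds $U$ in $O(mn)$ time. There are at most $k$ iterations. If $\rho$ is chosen to be rational, every comparison can be made exactly using squared distances.

## 3 Proof of Lemma 1

We first show that all clusters involved in an iteration have nearly the same radius. A child of this size makes several triangle inequalities nearly tight, which forces chains of children to run along a straight line. A cut can then occur only when a cluster meets such a chain head on. Finally, when two chains meet head on, line 4 of Algorithm 2 closes the gap between them.

### 3.1 Step 1: Bounding the Radii

Part (a) below is the calculation behind the analysis of Greedy Capture in [3].

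**Lemma 2.**

(a) Let $Q$ be a child of $P$, let $z\in S_P\cap S_Q$, and put $\lambda=d(z,y_P)$. Then $d(z,y_Q)<\lambda/\rho$ and
$$(\rho-1)r_Q<d(y_P,y_Q)\le\lambda+d(z,y_Q)<(1+1/\rho)\lambda\le(1+1/\rho)r_P. \tag{2}$$
In particular, $r_Q<\kappa\lambda\le\kappa r_P$.

(b) If opening $P$ cuts $E$, and $(F,H)$ is a backup for $E$ before the move, then $r_F<\kappa\mu r_P$.

*Proof.* (a) The bound on $d(z,y_Q)$ holds because $Q$ blocks $\{y_P\}$. For an agent $i\in S_Q$ farthest from $y_Q$, we have $\rho r_Q<d(i,y_P)\le r_Q+d(y_P,y_Q)$. This is the first inequality in (2), and the others are immediate.

(b) Take $z\in S_E\cap S_F$ and $j\in S_F\cap S_P$, and put $\lambda=d(z,y_E)$. Since $E$ still blocks after $P$ is opened,
$$\rho\lambda<d(z,y_P)\le d(z,y_F)+d(y_F,j)+d(j,y_P). \tag{3}$$
By (a), the right side is at most $\lambda/\rho+\kappa\lambda+r_P$. Hence $\lambda<\mu r_P$ and $r_F<\kappa\lambda<\kappa\mu r_P$. ∎

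If $r=0$, Lemma 2 shows that opening $U$ can neither strand nor cut a cluster, so it is safe. Otherwise, we rescale so that $r=1$. Repeated use of Lemma 2 gives the following bounds.

| Cluster | Radius at most |
|---|---|
| $P_t$ in Probe$(U)$, for $t\le3$ | $\kappa^t$ |
| $F$ | $\kappa^3\mu$ |
| $P_t$ in Probe$(F)$, for $t\le3$ | $\kappa^{3+t}\mu$ |
| $F'$ | $\kappa^6\mu^2$ |
| $H'$ | $\kappa^7\mu^2$ |

Every entry is at most $C$, which proves the radius bound in Lemma 1. Every cluster $P_t$ is free, and so has radius at least 1.

### 3.2 Step 2: Chains of Children Are Straight

We write $a\approx b$ if $\|a-b\|=O(\sqrt\epsilon)$. In the lemmas below, the hidden constants in a conclusion depend only on those in the hypotheses. The lemmas are applied a bounded number of times, starting from the exact assumptions of Lemma 1. All hidden constants are therefore absolute, and errors do not accumulate from one iteration to the next.

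We use the fact that a path whose length is nearly the distance between its ends is nearly straight. For nonzero vectors $w_1,\dots,w_s$ with nonzero sum $w$,
$$\frac12\sum_{t}\|w_t\|\cdot\left\|\frac{w_t}{\|w_t\|}-\frac{w}{\|w\|}\right\|^2=\sum_t\|w_t\|-\|w\|. \tag{4}$$
If the right side is $O(\epsilon)$ and every $\|w_t\|$ is at least $1/4$, then $w_t/\|w_t\|\approx w/\|w\|$ for all $t$.

An **arrow** is a cluster $Q$ with $r_Q\ge1-O(\epsilon)$ that is a child of a specified *parent* $P$ with $r_P\le1+O(\epsilon)$. Its **direction** $u_Q$ is the unit vector pointing from $y_P$ to $y_Q$. Its **tip** is the point $y_Q+u_Q$.

**Lemma 3.** Let $Q$ be an arrow with parent $P$.

(a) We have $r_Q=1+O(\epsilon)$ and $y_Q\approx y_P+\sqrt2\,u_Q$.

(b) Each $z\in S_P\cap S_Q$ satisfies $d(z,y_P)=1+O(\epsilon)$, $d(z,y_Q)=\sqrt2-1+O(\epsilon)$, and $z\approx y_P+u_Q$.

(c) Each $i\in S_Q$ with $d(i,y_Q)\ge1-O(\epsilon)$ satisfies $i\approx y_Q+u_Q$.

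(d) If $P$ is also an arrow, then $u_Q\approx u_P$.

(e) If $Q$ blocks a set of centers, then each of them is at distance at least $1+\sqrt2-O(\sqrt\epsilon)$ from the tip of $Q$.

(f) Every agent of $Q$ is within distance $1/\sqrt2+O(\epsilon)$ of the point $y_Q+(1-1/\sqrt2)u_Q$.

*Proof.* The left end of (2) is at least $\sqrt2-O(\epsilon)$, and its right end is at most $\sqrt2+O(\epsilon)$. So every term of (2) equals $\sqrt2+O(\epsilon)$. This gives (a) and the two distances in (b). Applying (4) to the path $y_P,z,y_Q$ gives the position of $z$.

For (c), we have $\rho\,d(i,y_Q)<d(i,y_P)\le d(y_P,y_Q)+d(y_Q,i)$, and both ends equal $1+\sqrt2+O(\epsilon)$. Now apply (4) to the path $y_P,y_Q,i$.

For (d), take $z\in S_P\cap S_Q$. By (b), $z\approx y_P+u_Q$ and $d(z,y_P)=1+O(\epsilon)$. By (c) applied to $P$, also $z\approx y_P+u_P$.

For (e), an agent of $Q$ farthest from $y_Q$ is at distance more than $\rho r_Q$ from each of the centers. By (c), this agent is within $O(\sqrt\epsilon)$ of the tip.

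For (f), put $\ell=d(y_P,y_Q)=\sqrt2+O(\epsilon)$. The agents of $Q$ lie in $\{x:\rho\|x-y_Q\|<\|x-y_P\|\}$. Completing the square shows that this is the open ball with center $y_Q+\frac{\ell}{\rho^2-1}u_Q$ and radius $\frac{\rho\ell}{\rho^2-1}$. These two fractions equal $1-1/\sqrt2+O(\epsilon)$ and $1/\sqrt2+O(\epsilon)$. ∎

**Lemma 4.** Each call to Probe in the iteration returns an answer.

*Proof.* Otherwise the call produces free clusters $P_0,P_1,P_2,P_3$ with radii in $[1,C]$, each a child of the one before. By Lemma 3(a) and (d), $d(y_{P_0},y_{P_2})=2\sqrt2+O(\sqrt\epsilon)>2C$. Hence $P_2$ is disjoint from $P_0$, and it remains free after $P_0$ is opened.

By (2), $d(y_{P_1},y_{P_2})\le(1+1/\rho)C\le(1+1/\rho)C\,r_{P_3}$. Thus $(P_2,P_3)$ is a backup for $P_1$ after $P_0$ is opened. This contradicts the choice of $P_1$ as a stranded cluster. ∎

### 3.3 Step 3: Cuts Are Head On

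**Lemma 5.** Let $E$ be a damaged cluster that blocks $X$ and has a backup $(F,H)$. Let $B$ be an open cluster that shares an agent with $E$.

(a) The clusters $E,F,H$ are arrows with parents $B,E,F$, respectively, and $u_E\approx u_F\approx u_H$.

(b) Suppose that $r_P\le C$, that $j\in S_P\cap S_F$, and that $E$ blocks $\{y_P\}$. Then $y_P\approx y_F+2u_F$. If $P$ is an arrow, then moreover $u_P\approx-u_F$, and the tip of $E$ is approximately $y_P+(1+\sqrt2)u_P$.

*Proof.* (a) The cluster $E$ is a child of $B$, and $r_B\le C$. By Lemma 2(a), $r_E\le\kappa C$ and $r_F\le\kappa^2C$. Since $F$ is free, $r_F\ge1$, and hence $r_E\ge1/\kappa$. By (1) and (2),
$$r_H\ge\frac{(\rho-1)r_F}{(1+1/\rho)C}\ge\frac1{\kappa C}.$$
So all three clusters are arrows. Their directions agree by Lemma 3(d).

(b) Take $z\in S_E\cap S_F$ and consider inequality (3). By Lemma 3(b), its left side is $1+\sqrt2+O(\epsilon)$. The three terms on its right side are at most $\sqrt2-1+O(\epsilon)$, $1+O(\epsilon)$, and $1+O(\epsilon)$. Therefore each term attains its bound up to $O(\epsilon)$, and (4) applies to the path $z,y_F,j,y_P$.

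By Lemma 3(a) and (b), the first segment of this path has direction approximately $u_F$. Consequently
$$j\approx y_F+u_F,\qquad y_P\approx y_F+2u_F,\qquad d(j,y_P)=1+O(\epsilon).$$
If $P$ is an arrow, Lemma 3(c) gives $j\approx y_P+u_P$, and so $u_P\approx-u_F$. The tip of $E$ is then
$$y_E+u_E\approx y_F-(\sqrt2-1)u_F\approx y_P+(1+\sqrt2)u_P. \qquad ∎$$

Thus an arrow $P$ can cause trouble at only one place. We call $y_P+(1+\sqrt2)u_P$ the **target** of $P$.

**Lemma 6.** Consider a move consisting of arrows of radius at most $C$. Suppose that the target of each of them is within distance 2 of some center that is open after the move. Then the move is safe.

*Proof.* Otherwise the move strands or cuts a cluster $E$. If $E$ is stranded, it is a child of an arrow $P$ in the move, and $r_E\ge1$ because $E$ was free. So $E$ is an arrow, and by Lemma 3(a) and (d) its tip is approximately the target of $P$. If $E$ is cut, Lemma 5 gives the same conclusion for some $P$ in the move.

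In both cases $E$ blocks after the move. By Lemma 3(e), every center open at that time is at distance at least $1+\sqrt2-O(\sqrt\epsilon)>2$ from the target of $P$. This is a contradiction. ∎

The second cluster of a backup is not required to be free. We will use the following criterion to show that it is free when we need it.

**Lemma 7.** Let $Q$ be an arrow, let $a$ be its tip, and let $b=a-2\sqrt2\,u_Q$. If every center in $X$ is at distance at least $1+\sqrt2-O(\sqrt\epsilon)$ from both $a$ and $b$, then $Q$ is free.

*Proof.* The point in Lemma 3(f) is $c=\frac34a+\frac14b$. Suppose that an open cluster with center $x$ shares an agent with $Q$. Its radius is at most $C$, so $\|x-c\|\le1+1/\sqrt2+O(\epsilon)$. Hence
$$\tfrac34\|x-a\|^2+\tfrac14\|x-b\|^2=\|x-c\|^2+\tfrac3{16}\|a-b\|^2\le3+\sqrt2+O(\epsilon).$$
By hypothesis the left side is at least $3+2\sqrt2-O(\sqrt\epsilon)$, a contradiction. ∎

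### 3.4 Step 4: Closing the Gap Between Two Chains

It remains to show that line 4 of Algorithm 2 is a legal and safe move. Let $B$ be an open cluster that shares an agent with $E$. By Lemma 5(a), the clusters $E,F,E',F',H'$ are all arrows.

We identify a real number $s$ with the point $y_F+s\,u_F$. In the call Probe$(F)$ we have $P_0=F$, and each later $P_h$ is a free child of the one before. By Lemma 3, $P_h$ is an arrow with center approximately $h\sqrt2$ and direction approximately $u_F$.

Opening $P_t$ would cut $E'$. By Lemma 5, the center of $F'$ is approximately $t\sqrt2+2$, and $E',F',H'$ all have direction approximately $-u_F$. Lemma 3(a) now gives the following positions, up to errors of $O(\sqrt\epsilon)$.

| Cluster | Center | Direction | Tip |
|---|---|---|---|
| $B$ | $-2\sqrt2$ | | |
| $E$ | $-\sqrt2$ | $u_F$ | $1-\sqrt2$ |
| $P_h$, for $0\le h\le t$ | $h\sqrt2$ | $u_F$ | $1+h\sqrt2$ |
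| $H'$ | $2+(t-1)\sqrt2$ | $-u_F$ | $1+(t-1)\sqrt2$ |
| $F'$ | $2+t\sqrt2$ | $-u_F$ | $1+t\sqrt2$ |
| $E'$ | $2+(t+1)\sqrt2$ | $-u_F$ | $1+(t+1)\sqrt2$ |

The clusters $F$ and $F'$ are free by the definition of a backup. We claim that $H'$ is free when $t\in\{0,2\}$. Apply Lemma 7 with $Q=H'$. The point $b$ is approximately the tip of $E'$. The point $a$ is approximately the tip of $E$ if $t=0$, and the tip of $P_1$ if $t=2$. The clusters $E$, $E'$, and $P_1$ block the current set $X$, since each was found as a cut or stranded cluster. So Lemma 3(e) supplies the hypothesis of Lemma 7, and the claim follows.

Suppose first that $t=0$, so that the move opens $H'$. The target of $H'$ is approximately
$$(2-\sqrt2)-(1+\sqrt2)=1-2\sqrt2 .$$
This is at distance $1+O(\sqrt\epsilon)$ from the open center $y_B$. By Lemma 6, the move is safe.

Suppose next that $t=1$ or $t=2$. In both cases the move opens $F$ together with a free arrow $Q$ whose center is approximately $2+\sqrt2$ and whose direction is approximately $-u_F$. The two centers are more than $2C$ apart, so $F$ and $Q$ are disjoint. The target of $F$ is $1+\sqrt2$, which is at distance $1+O(\sqrt\epsilon)$ from $y_Q$. The target of $Q$ is approximately $1$, which is at distance $1+O(\sqrt\epsilon)$ from $y_F$. By Lemma 6, this move is safe as well.

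We have used finitely many inequalities, each of which holds once $\epsilon$ is below an absolute constant. This proves Lemma 1, and with it Theorem 1. ∎

## 4 Conclusion and Open Directions

For Euclidean distances and arbitrary feasible centers, the best proportionality factor is at least 2 and is strictly less than $1+\sqrt2$. The improvement over Greedy Capture is uniform in the dimension and the number of centers, and it is attained in polynomial time without ever closing a center.

Whether 2 is the right answer in Euclidean space remains open. Our analysis needs chains of children to be nearly straight, so a substantially smaller factor would require an argument that lets them bend. The larger question is whether $1+\sqrt2$ can be beaten in every metric space. There, shortest paths can branch, and a chain of children can return to the cluster at which it began. Both possibilities defeat the present proof. Finally, can one approximately optimize the $k$-median objective while keeping the proportionality factor below $1+\sqrt2$?
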